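\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\K}{{\mathbf K}}
\newcommand{\e}{\epsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Subgradients and convex optimization on\\ nonacute CAT(0) complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodwin, Lewis, L\'opez-Acedo and Nicolae showed how the first segment of a geodesic in a CAT(0) cubical complex yields one subgradient of a distance function on a cell. We prove that their rule is valid in a CAT(0) polyhedral complex exactly when no two-dimensional cell has an acute angle. In every such complex the rule gives the shortest subgradient, and the same segment determines the whole subdifferential through an explicit system of second-order cone constraints. Applications include cuts that act on all cells at once, and polynomial-time algorithms for means, medians and circumcenters in explicitly given complexes of any dimension with comparable edge lengths.
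\end{abstract}

\section{Introduction: cutting planes without cubes}
Means, medians and circumcenters of finite sets in a complete CAT(0) space all minimize convex functions built from the distance functions $d_a = d(a,\cdot)$. Methods that only move along geodesics apply in every such space, but their known convergence rates are sublinear \cite{sturm,bacak,balls}. When the space is a union of Euclidean polytopes, one can hope to use the much faster methods of Euclidean convex optimization. The question is then how to turn geodesics into Euclidean first-order information.

Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{source} answered this question for cubical complexes, where geodesics can be computed \cite{owen-provan,ardila,miller,hayashi}. Consider a point $x$ in a cube $P$, and suppose that the geodesic $[x,a]$ begins with a segment $[x,y]$ in a cube $Q$. Let $z$ be the point of $P \cap Q$ nearest to $y$. Their main result \cite[Theorem~4.5]{source} says that
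\begin{equation} \label{rule}
\frac{x-z}{|x-y|}
\end{equation}
is a subgradient at $x$ of the restriction of $d_a$ to $P$. They use it to run a cutting plane method on one cube after another.

The proof in \cite{source} embeds part of the complex in the standard cubing of a Euclidean space, so it says nothing about cells of other shapes. It also produces just one subgradient, which is too little to decide whether $x$ minimizes a sum of distance functions. Fuller first-order information is known in the right-angled setting. Directional derivatives in tree space and orthant spaces are analyzed in \cite{skwerer,barden-le}, and the sequel \cite{recognizing} to \cite{source} treats cubical complexes by semidefinite programming.

Here we determine the exact scope of the rule (\ref{rule}), and complete it to a description of all the subgradients. Theorem~\ref{main} shows that the rule, applied to short initial segments, is valid in a CAT(0) polyhedral complex if and only if the complex is {\em nonacute}: all angles of its two-dimensional cells are at least $\pi/2$. This class contains, for example, the Davis complex of every Coxeter group. In a nonacute complex, (\ref{rule}) is the shortest subgradient, and the subdifferential is described by one norm constraint and a few linear inequalities for each maximal cell containing $x$. In place of an embedding, the proof uses the fact that the coordinates along the edges at a vertex are convex functions.

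We draw two algorithmic conclusions. First, the subdifferentials at a point combine into a cut valid on the whole complex. In a complex of dimension $k$ with $N$ maximal cells of bounded size, $O(k\log N + k^2\log(1/\e))$ such cuts suffice for accuracy $\e$, whereas the method of \cite{source} may have to solve a subproblem on all $N$ cells. This bound counts only queries to the objective. Secondly, distances, shortest subgradients, means, medians and circumcenters can all be approximated in time polynomial in $\log(1/\e)$, the length of the list of maximal cells, and the ratio of the longest edge to the shortest. The dimension is unrestricted. Published algorithms for geodesics in CAT(0) complexes mostly concern cubical or two-dimensional ones \cite{hayashi,lubiw}. We make no claim of polynomiality for compressed encodings, such as the posets of \cite{ardila}, which can be exponentially shorter than the list of maximal cells.

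\section{Nonacute CAT(0) complexes} \label{complexes}
Our terminology follows \cite{bridson,source}. A {\em polyhedral complex} $\X$ is a union of convex Euclidean polytopes, called {\em cells}, such that faces of cells are cells and any two cells that meet do so in a common face. We assume that $\X$ is connected and locally finite, with finitely many isometry types of cells. Its length metric $d$ is then complete and geodesic. We use the following properties of complete CAT(0) spaces \cite[Chapters II.1--II.3]{bridson}.
\begin{itemize}
\item[(H1)] The function $t \mapsto d^2(\gamma(t),z) - t^2$ is convex for every point $z$ and unit-speed geodesic $\gamma$. The distance between two constant-speed geodesics is a convex function of time.
\item[(H2)] Local geodesics are geodesics.
\item[(H3)] The nearest point map $\pi_C$ onto a nonempty closed convex set $C$ is nonexpansive. For $y \notin C$, a point $z \in C$ equals $\pi_C(y)$ exactly when $\angle yzp \ge \pi/2$ for all $p \in C \setminus \{z\}$. In that case $d^2(y,p) \ge d^2(y,z) + d^2(z,p)$ for all $p \in C$.
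\item[(H4)] The derivative of $d_a$ along a unit-speed geodesic leaving a point $x \ne a$ is $-\cos\theta$, where $\theta$ is the angle between that geodesic and $[x,a]$.
\end{itemize}

Suppose that $\X$ is CAT(0). By (H2), a line segment in the relative interior of a maximal cell is a geodesic. Taking limits, so is every line segment in every cell. Thus cells are convex, $d$ agrees on each cell with the Euclidean distance, and geodesics are polygonal.

We write $E_P$ for the Euclidean vector space parallel to a cell $P$, so $E_F \subset E_P$ for each face $F$ of $P$. Norms and inner products are always taken in one of these spaces. The {\em tangent cone} to $P$ at $x \in P$ is $T_P(x) = \R_+(P-x)$, and the {\em normal cone} $N_P(x)$ is its polar in $E_P$. The cones $T_P(x)$, for the cells $P$ containing $x$, glue together into the tangent cone to $\X$ at $x$. This is a CAT(0) space, and a small ball about its apex is isometric to a ball about $x$ \cite[Chapters I.7 and II.5]{bridson}.

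\begin{defn}
A polyhedral complex is {\em nonacute} if every angle of every two-dimensional cell is at least $\pi/2$.
\end{defn}

Cubical complexes are nonacute, as are complexes of regular polygons with at least four sides, and products of nonacute complexes. So are Davis complexes \cite{davis} and, more generally, complexes of Coxeter cells \cite{kristof}. The corresponding condition on links, and the matrices $G$ below, were introduced by Moussong \cite{moussong} in proving that Davis complexes are CAT(0); see also \cite{moller}. The next lemma, and the sign argument in Lemma~\ref{sign}, are of a kind familiar from that theory.

\begin{lem} \label{simple}
At a vertex of a cell in a nonacute complex, the unit vectors along the edges of the cell are linearly independent, and their pairwise inner products are nonpositive.
\end{lem}

\begin{proof}
These vectors span the extreme rays of a pointed cone $C$. Fix one of them, $e$, and let $e_1,\ldots,e_m$ be those that span a two-dimensional face with $e$. The cone $C + \R e$ is generated by $\pm e, e_1, \ldots, e_m$, so any other edge vector has the form $e' = \alpha e + \sum_j \beta_j e_j$ with all $\beta_j \ge 0$. If $\alpha > 0$, then extremality of $e'$ would force $e'=e$. Hence $\alpha \le 0$, and $\ip{e}{e'} = \alpha + \sum_j \beta_j \ip{e}{e_j} \le 0$.

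A linear relation among the edge vectors equates nonnegative combinations of two disjoint sets of them. The inner product of the two sides is nonpositive, so both sides vanish. Since $C$ is pointed, all the coefficients vanish.
\end{proof}

Now fix a vertex $o$ of a nonacute CAT(0) complex $\X$, and number the edges at $o$ from $1$ to $n$. Each cell containing $o$ is determined by the set of these edges that it contains. We call such sets {\em admissible}. By Lemma~\ref{simple}, the tangent cone to $\X$ at $o$ is
\[
\K ~=~ \{ x \in \R^n_+ : \supp x \mbox{ is admissible} \},
\]
where $\supp x = \{i : x_i \ne 0\}$. Its {\em cells} are the cones $\R^S_+$, for admissible sets $S$. The inner product on $\R^S$ is $\ip{u}{v} = u^T G v$, where $G_{ij}$ is the cosine of the angle between edges $i$ and $j$. When $\{i,j\}$ is not admissible we set $G_{ij} = -1$. All off-diagonal entries of $G$ are then nonpositive.

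We identify the union of the cells of $\X$ containing $o$ with a subset of $\K$. An open ball in $\X$ is a {\em coordinate ball} for $o$ if every cell meeting it contains $o$. Near each point of such a ball, $\X$ and $\K$ coincide. By (H2), the identification is therefore isometric on the ball. Its image is open, and by completeness it is relatively closed in the corresponding ball of $\K$, so it equals that ball. A point of a coordinate ball lies in the cell with edge set $S$ exactly when its support lies in $S$. Every point $x \in \X$ is the center of a coordinate ball: choose a vertex of the smallest cell containing $x$, and a small radius.

\section{Geodesics near a vertex}
In a cubical complex, the coordinates just defined are monotone along geodesics. An obtuse angle destroys that property.

\begin{exa}[Two hexagons] \label{hexagons}
Glue two regular hexagons of unit side along an edge, and let $o$ be an endpoint of that edge. Number the three edges at $o$ so that the shared one is second. The centers of the hexagons have coordinates $(1,1,0)$ and $(0,1,1)$, and their midpoint is $(0,\frac12,0)$. Along the geodesic between the centers, the second coordinate first falls and then rises.
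\end{exa}

We shall see that the coordinates are always convex. Inequalities between vectors are componentwise, and $w^+$ and $w^-$ denote the positive and negative parts of $w = w^+ - w^-$.

\begin{lem} \label{sign}
Consider an admissible set $I$ and a vector $w \in \R^n$. If $(Gw)_i = 0$ for all $i \in I$, and $w_i \ge 0$ for all $i \notin I$, then $w \ge 0$.
\end{lem}

\begin{proof}
The support of $w^-$ lies in $I$ and is disjoint from that of $w^+$. Hence
\[
0 ~=~ (w^-)^T G w ~=~ (w^-)^T G w^+ - |w^-|^2 ~\le~ -|w^-|^2. \qedhere
\]
\end{proof}

\begin{thm}[Geodesics in edge coordinates] \label{geodesic}
Let $\gamma \colon [0,1] \to \K$ be the constant-speed geodesic from a point $p$ to a point $q \ne p$. Denote the durations of its successive linear pieces by $t_1,\ldots,t_m > 0$, and their velocities by $w^1,\ldots,w^m \in \R^n$.
\begin{itemize}
\item[{\rm (a)}] We have $w^1 \le \cdots \le w^m$, so every coordinate of $\gamma$ is convex.
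\item[{\rm (b)}] If $q$ is the nearest point to $p$ in some cell of $\K$, then $q \le p$.
\item[{\rm (c)}] Define $c \in \R^n_+$ by $c_i = \min_t \gamma_i(t)$, and set $u^j = c + (w^j)^-$ and $v^j = c + (w^j)^+$. For each $j$, the points $u^j$ and $v^j$ lie in a common cell of $\K$, and
\[
|u^j - v^j| = d(p,q), \qquad p = \sum_j t_j u^j, \qquad q = \sum_j t_j v^j .
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $z$ be the point between pieces $j$ and $j+1$, and let $I = \supp z$. For $i \notin I$ we have $w^j_i \le 0 \le w^{j+1}_i$, because $\gamma \ge 0$. For $i \in I$, we can move $z$ a little in either direction along the $i$th coordinate without leaving the cells containing the two pieces. The derivative of the length of the path under this motion is $(Gw^j - Gw^{j+1})_i / d(p,q)$, and it must vanish. Lemma~\ref{sign} now gives $w^{j+1} - w^j \ge 0$.

(b) Let $I = \supp q$. For $i \notin I$ we have $w^m_i \le 0$. For $i \in I$, moving $q$ a little along the $i$th coordinate cannot shorten the path, so $(Gw^m)_i = 0$. Lemma~\ref{sign} gives $w^m \le 0$. By part (a) all the velocities are nonpositive, so $q \le p$.

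(c) Being convex, $\gamma_i$ decreases from $p_i$ to $c_i$ and then increases to $q_i$. Hence
\[
p - c = \sum_j t_j (w^j)^- \qquad \mbox{and} \qquad q - c = \sum_j t_j (w^j)^+,
\]
which are the last two equations. If $z$ is an interior point of piece $j$, then $\supp z$ contains both $\supp c$ and $\supp w^j$. Thus $u^j$ and $v^j$ lie in any cell containing $z$, and $|u^j - v^j| = |w^j| = d(p,q)$.
\end{proof}

Part (c) expresses a pair of points as an average of pairs lying in single cells. We can therefore find distances without knowing which cells the geodesic visits, or in what order.

\begin{cor} \label{distance}
All points $p,q \in \K$ satisfy
\[
d(p,q) ~=~ \min \Big\{ \sum_R |u^R - v^R| ~:~ u^R, v^R \in \R^R_+,~~ \sum_R u^R = p,~~ \sum_R v^R = q \Big\},
\]
where $R$ ranges over the maximal admissible sets.
\end{cor}

\begin{proof}
Feasible pairs $(u^R,v^R)$ lie in the cone $\R^{\supp p}_+ \times \R^{\supp q}_+$. On that cone $d$ is positively homogeneous, and convex by (H1), hence subadditive. The objective is therefore at least $d(p,q)$. For the converse we may suppose $p \ne q$. Assign each pair $(t_j u^j, t_j v^j)$ from Theorem~\ref{geodesic} to a maximal cell containing it, and add the pairs assigned to the same cell. The result is feasible, with objective value at most $d(p,q)$.
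\end{proof}

\section{Subdifferentials of distance functions}
Let $f$ be a convex function on a CAT(0) polyhedral complex, and let $f^P$ be its restriction to a cell $P$. The {\em subdifferential} of $f^P$ at $x \in P$ is the set of {\em subgradients}
\[
\partial f^P(x) ~=~ \{ g \in E_P : \ip{g}{p-x} \le f(p) - f(x) \mbox{ for all } p \in P \}.
\]
For a distance function, this set depends only on the start of the geodesic.

\begin{lem} \label{initial}
If $y \in [x,a]$ and $y \ne x$, then $\partial d_a^P(x) = \partial d_y^P(x)$.
\end{lem}

\begin{proof}
By (H4), the two convex functions have the same directional derivatives at $x$, and these determine the subdifferential.
\end{proof}

The next result extends the first assertion of \cite[Theorem~4.2]{source}.

\begin{thm} \label{projection}
If two cells $P$ and $Q$ of a nonacute CAT(0) complex meet, then $\pi_P(Q) \subset P \cap Q$.
\end{thm}

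\begin{proof}
Consider $y \in Q \setminus P$, and let $z$ be its nearest point in $F = P \cap Q$. Choose a coordinate ball centered at $z$, and in it a point $y' \in [z,y]$ other than $z$. Nearest point maps are nonexpansive, so the nearest points to $y'$ in $P$ and in the corresponding cell of $\K$ both lie in the ball. They are therefore the same point, $z'$. Theorem~\ref{geodesic}(b) gives $z' \le y'$, so $z' \in Q$, and hence $z' \in F$. But the nearest point to $y'$ in $F$ is $z$, so $z = z' = \pi_P(y')$. The angle criterion in (H3) now shows $z = \pi_P(y)$.
\end{proof}

Consider a cell $P$, a point $x \in P$, and a point $a \ne x$. Let $Q$ be any cell containing a nontrivial initial segment $[x,y]$ of the geodesic $[x,a]$. Neither cell need be maximal. Define the {\em initial direction} and its Euclidean projection in $E_Q$ by
\[
\xi = \frac{y-x}{|y-x|} \qquad \mbox{and} \qquad \zeta = \mbox{the nearest point to $\xi$ in $T_{P \cap Q}(x)$}.
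\]
When $y$ is close to $x$, the vector (\ref{rule}) is just $-\zeta$. When $Q$ is a cube, the same is true of every initial segment, because the orthogonal projection of a cube onto the affine hull of a face is that face. We are ready for the main result.

\begin{thm}[Subdifferentials of distance functions] \label{main}
Let $\X$ be a CAT(0) polyhedral complex.
\begin{itemize}
\item[{\rm (a)}] The inclusion $-\zeta \in \partial d_a^P(x)$ holds for all choices of $P$, $x$, $a$ and $Q$ if and only if $\X$ is nonacute.
\end{itemize}
Suppose now that $\X$ is nonacute, and fix any such choice.
\begin{itemize}
\item[{\rm (b)}] A vector $g \in E_P$ lies in $\partial d_a^P(x)$ if and only if, for each maximal cell $C$ containing $x$, some vector $h \in E_C$ satisfies
\begin{equation} \label{system}
\begin{array}{rcll}
|h| & \le & 1, \\
\ip{g}{u} & \le & \ip{h}{u} & \mbox{for all } u \in T_{P \cap C}(x), \\
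\ip{\xi}{v} & \le & -\ip{h}{v} \quad & \mbox{for all } v \in T_{Q \cap C}(x).
\end{array}
\end{equation}
\item[{\rm (c)}] The vector $-\zeta$ is the shortest element of $\partial d_a^P(x)$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Suppose that two edges $P$ and $Q$ of a two-dimensional cell meet in an acute angle at $x$, and let $a$ be the other end of $Q$. Then $P \cap Q = \{x\}$, so $\zeta = 0$. However, $d_a$ decreases as we leave $x$ along $P$, so $0 \notin \partial d_a^P(x)$.

Conversely, suppose that $\X$ is nonacute. Choose $\ell > 0$ so small that $y = x + \ell\xi$ lies on the initial segment and $z = x + \ell\zeta$ lies in $P \cap Q$. Then $z$ is the nearest point to $y$ in $P \cap Q$, and hence in $P$, by Theorem~\ref{projection}. Since $\zeta$ is the projection of a unit vector onto a convex cone, $\ip{\xi}{\zeta} = |\zeta|^2 \le 1$. By (H3), every point $p \in P$ satisfies
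\begin{align*}
d^2(y,p) ~&\ge~ \ell^2 (1 - |\zeta|^2) + |p - x - \ell\zeta|^2 \\
&=~ \ell^2 - 2\ell\ip{\zeta}{p-x} + |p-x|^2 ~\ge~ \big(\ell - \ip{\zeta}{p-x}\big)^2.
\end{align*}
Thus $-\zeta \in \partial d_y^P(x)$, and we apply Lemma~\ref{initial}.

(b) The system (\ref{system}) is solvable if and only if
\begin{equation} \label{primal}
\ip{g}{u} + \ip{\xi}{v} ~\le~ |u-v| \qquad \mbox{for all } u \in T_{P \cap C}(x),~ v \in T_{Q \cap C}(x).
\end{equation}
Indeed, (\ref{system}) implies (\ref{primal}) by addition. For the converse, apply the minimax theorem to the function $\ip{h}{u-v} - \ip{g}{u} - \ip{\xi}{v}$, with $h$, $u$ and $v$ all restricted to norm at most one. We obtain a vector $h$ making this function nonnegative for all $u$ and $v$ in the two cones. Setting $v=0$ and then $u=0$ gives (\ref{system}).

Suppose $g \in \partial d_a^P(x)$, and consider $u$ and $v$ as in (\ref{primal}). For small $t>0$, we can travel from $x+tu$ to $x+tv$ in $C$, then to the end $y$ of the initial segment in $Q$, and then to $a$. Hence
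\begin{align*}
d_a(x) + t\ip{g}{u} ~\le~ d_a(x+tu) ~&\le~ t|u-v| + |x + tv - y| + d(y,a) \\
&=~ d_a(x) + t|u-v| - t\ip{\xi}{v} + o(t),
\end{align*}
which proves (\ref{primal}).

Now suppose that (\ref{primal}) holds for every maximal cell $C$ containing $x$. Fix a coordinate ball centered at $x$. Let $y = x + \ell\xi$ for a small $\ell > 0$, and consider any point $p \in P$ with $|p-x| < \ell$. Apply Theorem~\ref{geodesic}(c) to the geodesic from $p$ to $y$. That geodesic stays within distance $\ell$ of $x$, and its speed is at most $2\ell$. Since $\K$ has finitely many cells, the coordinates of the points $u^j$ and $v^j$ differ from those of $x$ by $O(\ell)$, uniformly in $p$ and $j$. For small $\ell$, these points therefore lie in the coordinate ball, and their supports contain $\supp x$. Furthermore $\supp u^j \subset \supp p$ and $\supp v^j \subset \supp y$. So for each $j$ there is a maximal cell $C_j$ containing $x$ such that $u^j \in P \cap C_j$ and $v^j \in Q \cap C_j$. By (\ref{primal}),
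\[
\ip{g}{u^j - x} + \ip{\xi}{v^j - x} ~\le~ |u^j - v^j| ~=~ d(p,y).
\]
Averaging with the weights $t_j$ gives $\ip{g}{p-x} + \ell \le d(p,y)$. This is the subgradient inequality for $d_y^P$ at $x$. It holds for all $p \in P$ near $x$, and hence by convexity for all $p \in P$. Lemma~\ref{initial} gives $g \in \partial d_a^P(x)$.

(c) Given any subgradient $g$, apply (\ref{primal}) with $C \supset Q$ and $u = v = \zeta$. We obtain $\ip{g}{\zeta} \le -|\zeta|^2$, so $|g| \ge |\zeta|$.
\end{proof}

The linear inequalities in (\ref{system}) need only be imposed on generators of the two cones. In dimension $k$, each cone is generated by at most $2k$ vectors, by Lemma~\ref{simple}.

\begin{exa}[Two hexagons, continued]
In Example~\ref{hexagons}, let $e_1,e_2,e_3$ be the unit edge vectors at $x=o$. Let $P$ and $Q$ be the hexagons containing the first and third edges, and let $a$ be the far end of the third edge. Then $\xi = e_3$ and $\zeta = 0$. For $C=P$, the system (\ref{system}) says that $|h| \le 1$, $g-h \in N_P(x)$ and $\ip{h}{e_2} \le \frac12$. When these conditions hold, $h = -e_3$ solves the system for $C=Q$. Thus
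\[
\partial d_a^P(x) ~=~ \big\{ h \in E_P : |h| \le 1,~ \ip{h}{e_2} \le \tfrac12 \big\} + N_P(x).
\]
As a check, consider the unit vector in $T_P(x)$ making an angle $\theta$ with $e_2$. There the support function of this set equals $\cos(\frac{\pi}{3} - \theta)$ if $\theta \le \frac{\pi}{3}$, and $1$ otherwise. This is the directional derivative $-\cos \min\{\frac{2\pi}{3} + \theta, \pi\}$ given by (H4).
\end{exa}

For cubes we can eliminate the vectors $h$. The resulting inequalities are a dual counterpart of the derivative formulas in \cite{skwerer,barden-le}, and resemble the vertex cover condition of \cite{owen-provan}.

\begin{cor} \label{cubical}
Suppose that $\X$ is a CAT(0) cubical complex. In a coordinate ball centered at $x$, let $S$ and $T$ be the edge sets of $P$ and $Q$. For $I \subset S \setminus T$, let $\Gamma(I)$ consist of the edges in $T$ that fail to span a square with some edge in $I$. Then $g \in \partial d_a^P(x)$ if and only if $g_i \le -\xi_i$ for all $i \in S \cap T$, with equality on $\supp x$, and
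\[
\sum_{i \in I} (g_i^+)^2 ~\le~ \sum_{j \in \Gamma(I)} \xi_j^2 \qquad \mbox{for all } I \subset S \setminus T.
\]
\end{cor}

\begin{proof}
We may impose (\ref{primal}) for all cells $C$ containing $x$, maximal or not. The case $u=v$ gives the conditions on $S \cap T$, so assume these. For $i \in S \cap T$ we then have $g_i u_i + \xi_i v_i \le \xi_i (v_i - u_i)$, with equality if $u_i = 0$. Let $R$ be the edge set of $C$, and $I = R \cap (S \setminus T)$. By the Cauchy--Schwarz inequality, (\ref{primal}) holds exactly when
\[
\sum_{i \in I} (g_i^+)^2 + \sum_{j \in T \cap R} \xi_j^2 ~\le~ 1,
\]
the extreme case being $u = g^+$ on $I$ and $v = \xi$ on $T \cap R$, with all other coordinates zero. We always have $T \cap R \subset T \setminus \Gamma(I)$. Equality is attainable for every $I$, since $I \cup (T \setminus \Gamma(I))$ is admissible by Gromov's link condition. As $|\xi| = 1$, the result follows.
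\end{proof}

\section{Optimality tests and global cuts}
Let $\X$ be a finite CAT(0) polyhedral complex, and let $f \colon \X \to \R$ be convex and Lipschitz. Given a point $x$, denote by $g_P$ the shortest element of $\partial f^P(x)$, for each maximal cell $P$ containing $x$. We call a longest one of the vectors $-g_P$ a {\em descent vector} at $x$.

In a nonacute complex, Theorem~\ref{main} lets us find descent vectors for the objectives considered in \cite{source}. For a finite set $A \subset \X$, weights $\lambda_a > 0$, and an exponent $s \ge 1$, Euclidean subdifferential calculus shows that $f = \sum_{a \in A} \lambda_a d_a^s$ satisfies
\[
\partial f^P(x) ~=~ N_P(x) + \sum_{a \in A} \lambda_a s\, d_a^{s-1}(x)\, \partial d_a^P(x).
\]
Here $0^0=1$, and $\partial d_x^P(x)$ is the sum of $N_P(x)$ and the unit ball. For the circumcenter objective $\max_a d_a$, we instead take the convex hull of the subdifferentials of the active distance functions. In each case, $g_P$ solves a second-order cone program of size polynomial in $|A|$, the dimension, and the number of maximal cells containing $x$. Its only dependence on a point $a \in A$ is through the length and initial direction of $[x,a]$.

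\begin{exa}[Three squares]
In \cite[Example~3.1]{source}, the complex consists of the unit squares to the northwest, southwest and southeast of the origin $x$ in the plane. The set $A$ consists of the points at unit distance to the east, north and west. On the southeast square, with coordinates pointing east and south, Corollary~\ref{cubical} gives the three subdifferentials
\[
\{g \le (-1,0)\}, \qquad \{|g^+| \le 1\}, \qquad \{g \le (1,0)\}.
\]
Their sum contains zero, so $x$ minimizes $\sum_a d_a^2$ on that square. The subgradients (\ref{rule}) do not reveal this, since they add up to $(-1,0)$. On the northwest square, with coordinates pointing west and north, the subdifferentials are
\[
\{|g^+| \le 1\}, \qquad \{g \le (0,-1)\}, \qquad \{g \le (-1,0)\}.
\]
The shortest vector in their sum is $(\frac{1}{\sqrt2} - 1)(1,1)$. Hence $x$ is not the mean, and the objective decreases along the diagonal of this square.
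\end{exa}

Although a descent vector is tangent to a single cell, it restricts the location of minimizers throughout the complex. The following is a case of the usual gradient inequality in singular spaces \cite{lytchak}.

\begin{prop} \label{cut}
Let $w$ be a descent vector for $f$ at $x$. If $w=0$, then $x$ minimizes $f$. Otherwise, $[x,y]$ makes an acute angle with $w$ whenever $f(y) < f(x)$.
\end{prop}

\begin{proof}
On the tangent cone to $\X$ at $x$, the directional derivative $f'$ is convex, being a pointwise limit of rescalings of $f - f(x)$. On $T_P(x)$ it is the support function of $\partial f^P(x)$, so there $f' + \frac12|\cdot|^2$ has minimizer $-g_P$ and minimum value $-\frac12|g_P|^2$. Thus $w$ minimizes $f' + \frac12|\cdot|^2$ over the whole tangent cone. By (H1) this function is strongly convex, whence
\[
f'(u) + \tfrac12 |u|^2 ~\ge~ -\tfrac12 |w|^2 + \tfrac12 d^2(u,w) \qquad \mbox{for all } u.
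\]
In a cone, $d^2(u,w) = |u|^2 + |w|^2 - 2|u||w|\cos\angle(u,w)$, the last term being zero if $w=0$. Taking $u$ to be the initial direction of $[x,y]$ gives
\[
f(y) - f(x) ~\ge~ d(x,y) f'(u) ~\ge~ -d(x,y)\,|w| \cos\angle(u,w). \qedhere
\]
\end{proof}

To make progress with these cuts we need a central query point. The next lemma adapts Greenberg's theorem on supermajority voting \cite{greenberg}, by a standard fixed point argument. Rusciano \cite{rusciano} used centerpoints for the same purpose on Hadamard manifolds.

\begin{lem} \label{center}
Suppose that $\X$ has dimension $k$, and let $Y \subset \X$ be finite and nonempty. Say that $z$ {\em beats} $x$ if $d(y,z) < d(y,x)$ for more than $\frac{k}{k+1}|Y|$ points $y \in Y$. Then some point of $\X$ is unbeaten.
\end{lem}

\begin{proof}
Otherwise the open sets $\{x : z \mbox{ beats } x\}$, for $z \in \X$, cover $\X$. This cover has a finite open refinement $\{U_j\}$ in which no point belongs to more than $k+1$ sets. Choose points $z_j$ beating every point of $U_j$, and a subordinate partition of unity $\{\psi_j\}$. Map each point $x$ to the mean of the points $z_j$ with weights $\psi_j(x)$. Means depend continuously on the weights, and lie in the closed convex hull of the points of positive weight \cite{sturm}. Since $\X$ is a compact contractible polyhedron, the map has a fixed point $x$.

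At most $k+1$ of the weights $\psi_j(x)$ are positive, and the corresponding points $z_j$ all beat $x$. By counting, some $y \in Y$ is strictly closer to each of them than to $x$. Balls are convex, so $y$ is also strictly closer to their weighted mean than to $x$. That mean is $x$, a contradiction.
\end{proof}

\begin{alg}[Cutting planes on the whole complex] \label{algorithm}
\mbox{}
\begin{algorithmic}
\STATE {\bf input:} finite set $Y$ containing a point within $\e$ of each point of $\X$
\WHILE{$Y \ne \emptyset$}
\STATE choose $x$ unbeaten for $Y$ \hfill \% {\em Lemma \ref{center}}
\STATE compute $f(x)$ and a descent vector $w$ at $x$
\IF{$w=0$}
\RETURN $x$ \hfill \% {\em exact minimizer}
\ENDIF
\STATE $Y = \{y \in Y \setminus \{x\} : [x,y] \mbox{ makes an acute angle with } w\}$
\ENDWHILE
\RETURN the best point $x$ examined
\end{algorithmic}
\end{alg}

\begin{thm} \label{queries}
Suppose that $\X$ has dimension $k$ and $N$ maximal cells, each of diameter at most $D$, and that $f$ is convex and $L$-Lipschitz. For a suitable input set $Y$, Algorithm~\ref{algorithm} returns a point $x$ satisfying $f(x) \le \min f + L\e$ after at most
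\[
1 + (k+1)\big(\ln N + k \ln(1 + 2D/\e)\big)
\]
iterations.
\end{thm}

\begin{proof}
Choose a maximal $\e$-separated subset of each maximal cell, and let $Y$ be their union. Comparing volumes shows $|Y| \le N(1+2D/\e)^k$. By (H4), for small $t>0$ the point $x + tw$ is strictly closer than $x$ to every point surviving the cut. Since $x$ is unbeaten, each iteration multiplies $|Y|$ by at most $\frac{k}{k+1} \le e^{-1/(k+1)}$, which gives the bound. Initially, some $y \in Y$ lies within $\e$ of a minimizer. Unless we stop at an exact minimizer, some iteration discards $y$, and then $f(x) \le f(y) \le \min f + L\e$ by Proposition~\ref{cut}.
\end{proof}

For means, medians and circumcenters in a nonacute complex, each iteration uses one geodesic to each point of $A$, however many cells meet at $x$. As with the classical center of gravity method, we do not claim that the query points can be found efficiently. We turn to running time next.

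\section{Means, medians, and circumcenters in polynomial time}
We describe a finite complex by listing its $N$ maximal cells. Each is given by rational linear inequalities defining a full-dimensional polytope, together with a rational positive definite matrix defining its inner product. For each pair of maximal cells that meet, we list the common face in each, and the rational affine map identifying the two copies. Points are given by rational coordinates in a maximal cell. Other faces are not listed, so a cube of dimension $k$ needs only $2k$ inequalities.

\begin{thm} \label{polynomial}
Consider a nonacute CAT(0) complex $\X$, given in this form, and an integer $\Lambda$ such that all edge lengths lie in $[1,\Lambda]$. The following can be computed to accuracy $\e$ in time polynomial in the input length, $\Lambda$, and $\log(1/\e)$:
\begin{itemize}
\item[{\rm (a)}] the distance between given points $x$ and $a$;
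\item[{\rm (b)}] the shortest element of $\partial d_a^P(x)$, for $a \ne x$ and a given cell $P$ containing $x$;
\item[{\rm (c)}] the minimum over $\X$, and a point attaining it to within $\e$, of each of the functions
\[
\sum_{a \in A} \lambda_a d_a, \qquad \sum_{a \in A} \lambda_a d_a^2, \qquad \max_{a \in A} d_a^2, \qquad \sum_{a \in A} \max\{d_a - \rho_a, 0\},
\]
for a given finite set $A$ and positive rationals $\lambda_a$ and $\rho_a$.
\end{itemize}
\end{thm}

The second and third functions are strongly convex, so we can also locate the mean and the circumcenter to within distance $\e$. The fourth is the objective used in \cite{source} for intersecting balls.

We use the ellipsoid method in the following form, obtained by applying the reduction of weak optimization to weak membership \cite[Section~4.3]{gls} to a truncated epigraph.
\begin{itemize}
\item[(E)] Given a nonempty rational polytope, a convex function on it with a known Lipschitz constant, and an oracle evaluating the function at rational points to any requested accuracy, we can find a rational point of the polytope that is optimal to within $\e$ in oracle time polynomial in the encoding length of the data and $\log(1/\e)$.
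\end{itemize}
We also need two geometric facts from Appendix~\ref{appendix}. Cells have diameter at most $D$, where $D$ is $\Lambda$ times the largest number of facets of a cell, and every open ball of radius $\frac13$ is a coordinate ball for a vertex that we can find in polynomial time. The passage from nearby points to distant ones by repeatedly taking midpoints is due to Hayashi \cite{hayashi}; we give a short variant of the argument.

\begin{proof}[Proof of Theorem~\ref{polynomial}]
First consider rational points $p$ and $q$ with $d(p,q) \le \frac14$. Pass to the coordinate ball of radius $\frac13$ about $p$. By Lemma~\ref{simple}, linear algebra finds the edges of each maximal cell at the chosen vertex, and the gluing maps match them up. We use rational edge vectors rather than unit ones, which merely rescales the coordinates. Corollary~\ref{distance} and (E) now evaluate distances in $\K$, and in particular $d(p,q)$, in polynomial time.

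The midpoint $\bar z$ of $[p,q]$ satisfies $\bar z \le p+q$, by Theorem~\ref{geodesic}(a), and (H1) gives
\[
d^2(p,z) + d^2(q,z) ~\ge~ d^2(p,\bar z) + d^2(q,\bar z) + 2d^2(z,\bar z) \qquad (z \in \K).
\]
Use (E) to minimize the left side over the box $\{z \in \R^R_+ : z \le p+q\}$ for each maximal admissible set $R$, and keep the best result. For any $\eta \in (0,\frac18)$, we thereby find a point within $\eta/2$ of $\bar z$, in time polynomial in the data and $\log(1/\eta)$. It lies in the coordinate ball, so it represents a point of $\X$. Move it slightly into the interior of its maximal cell, and round. We obtain a point within $\eta$ of $\bar z$ whose encoding length is polynomial in that of $\X$ and $\log(1/\eta)$, independently of $p$ and $q$. Call it an {\em $\eta$-midpoint}.

(a) Join $x$ to $a$ by at most $N$ segments, each in a maximal cell, and divide each into $16D$ equal parts. This gives points $x = x_0, x_1, \ldots, x_m = a$, where $m \le 16ND$, with consecutive distances at most $\frac{1}{16}$. In one {\em round}, we simultaneously replace each $x_i$, for $0<i<m$, by an $\eta$-midpoint of $x_{i-1}$ and $x_{i+1}$. By (H1), a round increases the largest consecutive distance by at most $2\eta$. We can therefore perform $M$ rounds provided that $2M\eta \le \frac{1}{16}$.

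Let $\gamma \colon [0,1] \to \X$ be the constant-speed geodesic from $x$ to $a$, and let $\delta_i = d(x_i, \gamma(i/m))$. Initially $\delta_i \le ND$, and always $\delta_0 = \delta_m = 0$. By (H1), a round replaces $\delta_i$ by at most $\frac12(\delta_{i-1} + \delta_{i+1}) + \eta$. The matrix of this recursion is nonnegative, with row sums at most one and spectral norm $\cos(\pi/m)$. After $M$ rounds, therefore,
\[
\max_i \delta_i ~\le~ \sqrt{m}\, ND \cos^M(\pi/m) + M\eta.
\]
Given $\e' \in (0,\frac{1}{16})$, choosing $M = O(m^2 \log(mND/\e'))$ and $\eta = \e'/(2M)$ locates $\gamma(1/m)$ to within $\e'$. Since $d(x,a) = m\, d(x,\gamma(1/m))$, part (a) follows.

(b) Let $F$ be the smallest cell containing $x$. Compute a rational $\rho \in (0,\frac12]$, of polynomial length, no larger than the distance from $x$ to any proper face of $F$. Any cell $C$ with $d(x,C) < \rho$ meets $F$, by Proposition~\ref{gap}. Theorem~\ref{projection} then gives $d(x, C \cap F) < \rho$, so $C$ contains $x$.

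Choose the least integer $j \ge 0$ such that $t = 2^{-j}/m$ satisfies $tND < \rho$, and let $y = \gamma(t)$. Any cell $Q$ containing $y$ contains $x$, so $[x,y]$ is an initial segment. Moreover, $P \cap Q$ agrees with $x + T_{P \cap Q}(x)$ in the open ball of radius $\rho$ about $x$. By Theorems~\ref{projection} and~\ref{main}, the shortest subgradient is
\[
\frac{x - \pi_P(y)}{t\, d(x,a)}.
\]
Either $d(x,a) \ge \rho$, or $x$ and $a$ are distinct rational points of one cell. In both cases the denominator has a positive lower bound of polynomial length. Starting from our approximation to $\gamma(1/m)$ and taking $j$ successive $\eta$-midpoints with $x$, we find a point $y'$ within $\e' + 2\eta$ of $y$. Its maximal cell meets $P$, by Proposition~\ref{gap}. By Theorem~\ref{projection}, $\pi_P(y')$ is then the Euclidean projection of $y'$ onto the common face, which we find by convex quadratic programming. Since $\pi_P$ is nonexpansive, part (b) follows.

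(c) On each maximal cell, the objective is convex, with a Lipschitz constant of polynomial length, and part (a) evaluates it. Apply (E) on each maximal cell and keep the best result.
\end{proof}

\appendix
\section{Appendix: the size of coordinate balls} \label{appendix}
Throughout, $\X$ is a nonacute CAT(0) complex whose edges all have length at least one. We show that coordinate balls have a radius independent of the dimension and of the angles. The first step is a Helly property, familiar for cubical and Davis complexes.

\begin{prop} \label{helly}
Finitely many cells of $\X$ that meet pairwise have a common vertex.
\end{prop}

\begin{proof}
Call the cells $P_1,\ldots,P_m$. By induction, some point $z$ lies in $P_2 \cap \cdots \cap P_m$. By Theorem~\ref{projection}, $\pi_{P_1}(z)$ lies in all $m$ cells. Their intersection is thus a nonempty common face.
\end{proof}

Each cell is a simple polytope, by Lemma~\ref{simple}, and Proposition~\ref{helly} applied to its facets shows that the boundary of the dual polytope is a flag complex. Such polytopes satisfy the Hirsch bound \cite{hirsch}: any two vertices are joined by an edge path with no more edges than the number of facets minus the dimension. The diameter of a cell is therefore at most its number of facets times the length of its longest edge.

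\begin{prop} \label{gap}
Disjoint cells of $\X$ are at distance at least one.
\end{prop}

\begin{proof}
We first treat disjoint faces of a single cell $C$, by induction on its dimension. The case of an edge is clear, so suppose $\dim C \ge 2$. Let $p \in F$ and $q \in F'$ attain the least distance between disjoint faces $F$ and $F'$ of $C$. If both points are in the relative interiors of facets, then $F$ and $F'$ are those facets, and both are orthogonal to $q-p$. We can then translate $p$ and $q$ together until one reaches the relative boundary of its facet. So we may assume that $p$ lies in at least two facets.

The cone $T_C(p)$ is then generated by the tangent cones of the facets containing $p$. It contains $q-p$, so one of these facets, $H$, has a tangent vector making an acute angle with $q-p$. Hence $d(H,F') < |p-q|$, and by minimality $H$ meets $F'$. Theorem~\ref{projection} puts $\pi_H(q)$ in $H \cap F'$. The faces $H \cap F$ and $H \cap F'$ of $H$ are disjoint, so by induction $1 \le |p - \pi_H(q)| \le |p-q|$.

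Now consider any disjoint cells $P$ and $P'$, and a geodesic joining them. Cover it by cells $P = C_0, C_1, \ldots, C_m = P'$ such that consecutive cells share a point of the geodesic. Let $C_j$ be the first that is disjoint from $P$, and choose $y \in C_{j-1} \cap C_j$ on the geodesic. Theorem~\ref{projection} gives $\pi_P(y) \in P \cap C_{j-1}$, so $y$ and $\pi_P(y)$ lie in disjoint faces of $C_{j-1}$. Thus $d(y,P) \ge 1$, and the geodesic has length at least one.
\end{proof}

\begin{cor}
Consider a point $x$ in a cell $Q$. Let $\mathcal H$ be a set of facets of $Q$, all at distance less than $\frac12$ from $x$, and including every facet at distance less than $\frac13$. Then some vertex $o$ of $Q$ lies in every member of $\mathcal H$. For any such vertex, the open ball of radius $\frac13$ about $x$ is a coordinate ball.
\end{cor}

\begin{proof}
The facets in $\mathcal H$ meet pairwise, by Proposition~\ref{gap}, so $o$ exists, by Proposition~\ref{helly}. Consider any cell $P$ with $d(x,P) < \frac13$. It meets $Q$, by Proposition~\ref{gap}, and then $d(x,P \cap Q) < \frac13$, by Theorem~\ref{projection}. The face $P \cap Q$ is therefore either $Q$ or an intersection of facets in $\mathcal H$. In both cases it contains $o$.
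\end{proof}

For rational data, we find a suitable set $\mathcal H$ by approximating the distance from $x$ to each facet of $Q$, and then find $o$ by linear programming. Both steps take polynomial time.

\end{document}
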